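\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{asm}{Assumption}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cD}{\mathcal D}

\begin{document}
\title{Sharp tail exponents for the constrained LQ problem with a random jump and application to portfolio selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the scalar cone-constrained linear-quadratic problem with bounded random coefficients and one default time. Its optimal state is known to be square integrable, and we determine how far this can be improved. If the coefficients and the default intensity are $\alpha$-H\"older functionals of the Brownian path, $0<\alpha<1$, the tail of the optimal state is $O(x^{-2/(1-\alpha)})$. This order is attained by the mean-variance efficient wealth in a one-stock market without short selling, in which the intensity is reset once to a value $g(W_1)$ arbitrarily close to a constant. For a generic uniformly continuous $g$, the efficient wealth has no moment of order above two. By contrast, uniformly continuous data give moments of all orders when the control does not enter the jump. For nondecreasing $g$ with a discontinuity, we prove an inverse cubic law for the loss and identify its constant. Finally, if $g$ is constant near $\pm\infty$, and either $g$ is nondecreasing or short selling is allowed, the moment of order $p>2$ is finite exactly when $g$ lies locally in the Besov space $B^{1-2/p}_{p,p}$.
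\end{abstract}

\section{Introduction}

In a linear-quadratic (LQ) control problem, a linear system is steered so as to minimize a quadratic cost. The best known example in finance is continuous-time mean-variance portfolio selection. Because the cost is quadratic, the theory is set in $L^2$. An investor who follows the efficient portfolio will also ask how likely a large loss is, and here the $L^2$ theory offers little beyond Chebyshev's inequality.

With random coefficients, the optimal feedback is computed from a Riccati equation which is a backward stochastic differential equation (BSDE); see Tang \cite{Tang}. Hu and Zhou \cite{HZ} solved the scalar problem with controls in a closed cone by two extended Riccati equations. Dong \cite{Dong} added a default time at which the state has a controlled jump, and applied the result to a market with counterparty risk and no short selling. Poisson jumps were later treated by Zhang, Dong and Meng \cite{ZDM}, by Hu, Shi and Xu \cite{HSX2} under cone constraints, and by Ding et al.\ \cite{DWXZ} with indefinite weights. For semimartingale markets see Czichowsky and Schweizer \cite{CS}. These works are set in spaces of square integrable processes.

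There are reasons to expect more. With deterministic coefficients the feedback gain is bounded, and all moments are finite. Reverse H\"older inequalities for martingales improve their own exponent when the relative jumps are bounded \cite{DM,Kaz}. Yong \cite{Yong} asked whether an $L^2$ solution of a coupled forward-backward system is an $L^p$ solution for some $p>2$. Estimates of this kind under smallness conditions can be found in Meng and Yang \cite{MY} and, with jumps and a short horizon, in Li and Wei \cite{LW}.

In this paper we find the best possible tail estimate in the model of \cite{Dong}. It is governed by the smoothness of the coefficients as functionals of the Brownian path. For $\alpha$-H\"older data, $0<\alpha<1$, the optimal state satisfies
\begin{equation}\label{main}
\PP\Big(\sup_{t\le T}|X_t|>x\Big)\le Kx^{-2/(1-\alpha)} .
\end{equation}
This holds for every closed cone, in both the standard and the singular case (Theorem \ref{upper}). If the data are merely uniformly continuous and the control does not enter the jump, all moments are finite.

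The lower bounds come from one market of the type considered in \cite[Section 5]{Dong}. The stock has constant coefficients before and after the default. The intensity is constant up to time $1$, and is then reset to $g(W_1)$. The values of $g$ lie in an interval that may be as short as we please. We prove the following for the efficient terminal wealth.
\begin{itemize}
\item The order in \eqref{main} is attained for each $\alpha$. For a generic uniformly continuous $g$, no moment of order above two is finite, and no prescribed improvement of the tail bound $o(x^{-2})$ holds. Both statements hold with or without short selling (Theorem \ref{lower}). So the square integrability in \cite[Theorem 4.1]{Dong} cannot be improved under the assumptions made there.
\item Suppose that $g$ is constant near $\pm\infty$, and that $g$ is nondecreasing or short selling is allowed. Then the moment of order $p>2$ is finite if and only if $g\in B^{1-2/p}_{p,p}$ locally (Theorem \ref{besov}).
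\item If $g$ is nondecreasing and has a jump, a loss larger than $x$ has probability asymptotic to $cx^{-3}$, where $c>0$ is a sum over the jumps of $g$ (Theorem \ref{cubic}). Thus a single threshold rule for the intensity makes the skewness of the efficient wealth equal to $-\infty$.
\end{itemize}

The mechanism is as follows. The feedback gain contains the integrand $Z$ of the Riccati equation. Brownian fluctuations of the state involve $Z$ through $\int|Z_t|^2dt$, which has all moments. The default instead reads $Z$ at one random instant, so the $p$-th moment of the jump involves $\int|Z_t|^pdt$.

It is known that fractional smoothness of the data controls the blow-up of $Z$ and the norms of $\int_s^t|Z_r|^2dr$; see Geiss, Geiss and Gobet \cite{GGG} and Geiss and Ylinen \cite{GY}. Boundedness of $Z$ for quadratic BSDEs with Lipschitz path-dependent data is proved by Briand and Richou \cite{BR}. These works are the closest to ours in method. Our Lemmas \ref{stab} and \ref{lip} adapt known ideas to the present equations. The shifted logarithm is taken from Hu, Shi and Xu \cite{HSX1}; see also the stability results of Huang et al.\ \cite{HSWZ}. The reflection argument is a variant of the decoupling in \cite{GY}. To our knowledge, the four theorems described above are new.

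Section 2 sets out the model. Section 3 contains the estimates for the Riccati equations, and Section 4 derives \eqref{main} from them. The market and the lower bounds are the subject of Section 5.

\section{The model and assumptions}

Let $W$ be a $d$-dimensional Brownian motion with augmented filtration $\mathbb F=\{\cF_t\}$. Let $\tau$ be a random time, $L_t=1_{\{\tau\le t\}}$, and $\mathbb G$ the progressive enlargement of $\mathbb F$ by $\tau$. We write $\E_\sigma=\E[\,\cdot\,|\cF_\sigma]$. Stopping times are taken with respect to $\mathbb F$. The density, immersion and intensity hypotheses of \cite{Dong} are used in the following form.

\begin{asm}\label{a1}
There is a bounded nonnegative $\mathbb F$-predictable process $\lambda$ such that
\begin{equation}\label{dens}
\PP(\tau\in d\theta\,|\,\cF_T)=\lambda_\theta e^{-\int_0^\theta\lambda_sds}\,d\theta\qquad\text{on }[0,T].
\end{equation}
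\end{asm}

Then $W$ is a $\mathbb G$-Brownian motion, and $M_t=L_t-\int_0^{t\wedge\tau}\lambda_sds$ is a $\mathbb G$-martingale. Every such $\lambda$ is the intensity of some $\tau$, by the usual construction with an independent exponential variable.

Let $\Gamma\subseteq\R^m$ be a closed cone, not necessarily convex. An admissible control is a square integrable, $\mathbb G$-predictable, $\Gamma$-valued process $u$. The scalar state and the cost are
\begin{gather*}
dX_t=(A_tX_{t-}+B_tu_t)dt+\langle C_tX_{t-}+D_tu_t,dW_t\rangle+(E_tX_{t-}+F_tu_t)dM_t,\\
J(u)=\E\Big[GX_T^2+\int_0^T\big(Q_tX_t^2+\langle R_tu_t,u_t\rangle\big)dt\Big].
\end{gather*}
Each coefficient has the form $i_t=i^0_t1_{\{t\le\tau\}}+i^1_t(\tau)1_{\{\tau<t\}}$, where $i^0$ and $i^1(\theta)$ are $\mathbb F$-predictable and $i^1$ is jointly measurable. Likewise $G=G^01_{\{T<\tau\}}+G^1(\tau)1_{\{\tau\le T\}}$. By the \emph{data} we mean all these components together with $\lambda$.

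\begin{asm}\label{a2}
The data are bounded by $K_0$, and $E\ge-1$, $Q\ge0$, $R\ge0$, $G\ge0$. For some $\delta_0>0$, either $R\ge\delta_0I$ (standard case), or $G\ge\delta_0$ and $D'D\ge\delta_0I$ (singular case).
\end{asm}

Both assumptions are in force throughout. The letters $K$ and $c$ denote positive constants which may change from line to line.

\begin{defi}
Let $\omega$ be concave and increasing, with $\omega(0)=\omega(0+)=0$. The data have modulus $\omega$ if they are Borel, non-anticipative functions of $(t,\theta,W)$ which satisfy Assumption \ref{a2} on every continuous path, and each scalar entry $\phi$ satisfies
\[
|\phi(t,\theta,w)-\phi(t,\theta,w')|\le\omega(\|w-w'\|),\qquad \|w\|=\sup_{s\le T}|w(s)|.
\]
They are $\alpha$-H\"older if $\omega(r)=\ell r^\alpha$, and Lipschitz if $\omega(r)=\ell r$.
\end{defi}

No regularity in $t$ or $\theta$ is required.

\section{Estimates for the stochastic Riccati equations}

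\subsection{The form of the Riccati equations}

Write $\chi=(A,B,C,D,E,F,Q,R,\lambda)$. For a sign $\varepsilon=\pm1$ and $k=(k_+,k_-)\in\R_+^2$, put
\[
h^\varepsilon(\chi,y,z,k)=\inf_{u\in\Gamma}\big\{yH_1(u)+\langle H_2(u),z\rangle+H_0(u)\big\},
\]
where, with $j=\varepsilon(1+E)+Fu$,
\begin{align*}
H_1(u)&=2(A-\lambda E)+2\varepsilon(B-\lambda F)u+|C+\varepsilon Du|^2-\lambda,\\
H_2(u)&=2(C+\varepsilon Du),\\
H_0(u)&=Q+\langle Ru,u\rangle+\lambda\big(k_+(j^+)^2+k_-(j^-)^2\big).
\end{align*}
The Riccati system consists of Brownian BSDEs of the form
\begin{equation}\label{ric}
dY_t=-h^\varepsilon(\chi_t,Y_t,Z_t,k_t)dt+\langle Z_t,dW_t\rangle .
\end{equation}
The \emph{after default} equations, for $(Y^\varepsilon(\theta),Z^\varepsilon(\theta))$, are posed on $[\theta,T]$. They have coefficients $\chi^1(\theta)$, with $\lambda$ replaced by $0$, and terminal value $G^1(\theta)$. The \emph{before default} equations, for $(Y^\varepsilon,Z^\varepsilon)$, are posed on $[0,T]$. They have coefficients $\chi^0$, terminal value $G^0$, and $k_t=(Y_t^+(t),Y^-_t(t))$. In \cite{Dong}, $Y^+$ and $Y^-$ are called $P$ and $N$. We have restored a factor $2$ in the term $\langle C,Z\rangle$, which does not affect the proofs there.

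\begin{thm}[{\cite[Theorems 3.2, 3.3 and 4.1]{Dong}}]\label{dong}
These equations have solutions, jointly measurable in $\theta$, with $Z$ square integrable and $Y$ bounded and nonnegative. In the singular case $Y$ is uniformly positive. Let $\xi^\pm$ be predictable minimizers in $h^\pm$, evaluated along the before default solution up to $\tau$ and along the after default solution with $\theta=\tau$ thereafter. Then
\[
u_t=\xi^+_tX_{t-}^++\xi^-_tX_{t-}^-
\]
is admissible and optimal, and the optimal cost is $Y^+_0(X_0^+)^2+Y_0^-(X_0^-)^2$.
\end{thm}

A solution will always mean one with these properties.

We need some facts about the norm $\|Z\|_*^2=\sup_\sigma\|\E_\sigma\int_\sigma^T|Z_t|^2dt\|_\infty$; see \cite[Chapters 2 and 3]{Kaz}. The energy inequalities state that $\E_\sigma(\int_\sigma^T|Z|^2dt)^n\le n!\|Z\|_*^{2n}$. In particular,
\begin{equation}\label{JN}
\E_\sigma\exp\int_\sigma^T|Z_t|^2dt\le2\qquad\text{if }\|Z\|_*^2\le\tfrac12 .
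\end{equation}
If $\|\beta\|_*<\infty$, the stochastic exponential of $\int\langle\beta,dW\rangle$ is the density process of a probability $\mathbb Q$, and
\begin{equation}\label{gir}
\E^{\mathbb Q}_\sigma\int_\sigma^T|Z_t|^2dt\le K\|Z\|_*^2,
\end{equation}
where $K$ depends only on a bound for $\|\beta\|_*$.

\subsection{The integrability of the solutions}

Until the end of Lemma \ref{lip}, constants depend only on $T,K_0,\delta_0,d,m$. We begin with some elementary bounds.

Taking $u=0$ and comparing with a linear BSDE gives $Y\le K$, first after and then before the default. In the singular case, $H_1(u)\ge|w|^2-K|w|-K$ with $w=C+\varepsilon Du$. Hence $h^\varepsilon\ge-Ky-K|z|-|z|^2/y$. By It\^o's formula, $1/Y$ is then a subsolution of a Lipschitz BSDE, so $Y\ge c$.

For $y$ and $k$ in these ranges, the expression minimized in $h^\varepsilon$ is at least $c|u|^2-K(1+|z|)(1+|u|)$. At $u=0$ it is at most $K(1+|z|)$. Every minimizer $\xi$ therefore satisfies
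\begin{equation}\label{gain}
|\xi|\le K(1+|z|),\qquad\text{and}\qquad |h^\varepsilon|\le K(1+|z|^2).
\end{equation}
Restricting two infima to the ball $|u|\le K(1+|z|+|z'|)$, we get
\begin{equation}\label{loclip}
\begin{split}
|h^\varepsilon(\chi,y,z,k)-h^\varepsilon(\chi',y',z',k')|\le{}&K(1+|z|+|z'|)|z-z'|\\
&+K(1+|z|+|z'|)^2\big(|\chi-\chi'|+|y-y'|+|k-k'|\big).
\end{split}
\end{equation}
Finally, \eqref{gain} and It\^o's formula for $e^{rY}$, with $r$ large, give
\begin{equation}\label{bmo}
\|Z\|_*\le K .
\end{equation}

\begin{lem}\label{stab}
Consider solutions on $[s,T]$ of the Riccati system for two sets of data, both standard or both singular. Suppose that the data differ by at most an $\cF_s$-measurable random variable $\delta$. Then, for each equation and each stopping time $\sigma\ge s$ with values in its time interval,
\[
|Y_\sigma-Y'_\sigma|^2+\E_\sigma\int_\sigma^T|Z_t-Z_t'|^2dt\le K\delta^2 .
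\]
In particular, the solution is unique.
\end{lem}

\begin{proof}
We prove the estimate for one equation under the extra hypothesis $|k_t-k'_t|\le K\delta$. The after default equations do not involve $k$, and the result for them gives this hypothesis for the before default equations.

In the singular case put $\rho_0=0$. In the standard case choose $\rho_0>0$ with $\rho_0|D|^2\le\delta_0/2$. In both cases $H_0(u)-\rho_0H_1(u)\ge-K$ for all $u$, and $Y+\rho_0\ge c$. The pair $U=\log(Y+\rho_0)$, $\zeta=Z/(Y+\rho_0)$ solves the BSDE with generator
\[
\hat h(\chi,U,\zeta,k)=\tfrac12|\zeta|^2+\inf_{u\in\Gamma}\big\{H_1+\langle H_2,\zeta\rangle+e^{-U}(H_0-\rho_0H_1)\big\}.
\]
Thus $\hat h(\chi,U,\zeta,k)-\hat h(\chi,U',\zeta,k)\le K(U-U')$ whenever $U>U'$ lie in the relevant range.

Write $\Delta$ for the difference between the two solutions. Changing first $U$, then $\zeta$, then $(\chi,k)$, and using \eqref{loclip}, we obtain $\Delta\hat h=I_1+\langle\beta,\Delta\zeta\rangle+I_2$, where
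\[
I_1\operatorname{sgn}\Delta U\le K|\Delta U|,\qquad|\beta|\le K(1+|\zeta|+|\zeta'|),\qquad|I_2|\le K\delta(1+|\zeta'|^2).
\]
Set $\beta=0$ before time $s$ and outside the interval of the equation. Then $\|\beta\|_*\le K$ by \eqref{bmo}. Tanaka's formula under the corresponding measure $\mathbb Q$, together with \eqref{gir}, gives
\[
|\Delta U_\sigma|\le e^{KT}\E^{\mathbb Q}_\sigma\Big[|\Delta U_T|+\int_\sigma^T|I_2|dt\Big]\le K\delta .
\]
Hence $|\Delta Y|\le K\delta$.

Put $\mathcal Z=\E_\sigma\int_\sigma^T|\Delta Z|^2dt$. It\^o's formula for $|\Delta Y|^2$, with \eqref{loclip}, \eqref{bmo} and the Cauchy--Schwarz inequality, yields
\[
\mathcal Z\le K\delta^2+K\delta\,\E_\sigma\int_\sigma^T|\Delta h^\varepsilon|dt\le K\delta^2+K\delta\mathcal Z^{1/2}.
\]
So $\mathcal Z\le K\delta^2$.
\end{proof}

\begin{lem}\label{lip}
If the data are Lipschitz with constant $\ell$, then $|Z|\le K\ell$ a.e.\ for each equation.
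\end{lem}

\begin{proof}
Let $h_r$ be the generator along the solution. For $s<t$ in the interval of the equation, \eqref{ric} gives
\begin{equation}\label{cov}
\E_s\int_s^tZ_rdr=\E_s\big[Y_t(W_t-W_s)\big]+\E_s\Big[(W_t-W_s)\int_s^th_rdr\Big].
\end{equation}
The process $\tilde W_r=W_r-2(W_{r\wedge t}-W_{r\wedge s})$ is a Brownian motion generating $\mathbb F$. Let $\tilde Y$ be the solution, viewed as a functional of the path, evaluated at $\tilde W$. On $[t,T]$ we have $d\tilde W=dW$. So the transformed family solves the Riccati system on $[t,T]$ for the data evaluated at $\tilde W$. By Lemma \ref{stab},
\[
|Y_t-\tilde Y_t|\le K\ell\sup_{s\le r\le t}|W_r-W_s| .
\]
The reflection preserves Wiener measure and fixes the path up to time $s$. Hence the first term on the right of \eqref{cov} equals $\frac12\E_s[(Y_t-\tilde Y_t)(W_t-W_s)]$, and its norm is at most $K\ell(t-s)$.

On each interval $(s,t]$ of the $n$-th dyadic partition, put $Z^{(n)}=(t-s)^{-1}\E_s\int_s^tZ_rdr$. These are the orthogonal projections of $Z$ onto increasing spaces of predictable step processes with dense union. Thus $Z^{(n)}\to Z$ in $L^2$. Summing \eqref{cov} over the partition gives
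\[
\E\int\big(|Z^{(n)}_r|-K\ell\big)^+dr\le\E\Big[\max_{(s,t]}|W_t-W_s|\int|h_r|dr\Big].
\]
The right side tends to zero, since $\int|h_r|dr\in L^2$ by \eqref{gain} and the energy inequalities.
\end{proof}

We now interpolate between the two lemmas. In the next theorem and in Section 4, constants may also depend on the modulus. They do not depend on $\theta$ or $\sigma$.

\begin{thm}\label{Zthm}
Let the data have a modulus $\omega$. For each equation, each stopping time $\sigma$ with values in its interval, and each $r>0$,
\begin{equation}\label{expZ}
\E_\sigma\exp\Big(r\int_\sigma^T|Z_t|^2dt\Big)\le K_r .
\end{equation}
If the data are $\alpha$-H\"older, $0<\alpha<1$, then also
\begin{equation}\label{weakZ}
\E_\sigma\int_\sigma^T1_{\{1+|Z_t|>x\}}dt\le Kx^{-2/(1-\alpha)},\qquad x>0 .
\end{equation}
\end{thm}

\begin{proof}
For $\eta>0$, replace each scalar entry $\phi$ of the data by
\[
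\phi_\eta(w)=\inf_{w'}\big\{\phi(w')+\eta^{-1}\omega(\eta)\|w-w'\|\big\}.
\]
This functional is non-anticipative. It is Borel, because the infimum can be taken over a countable dense set. Its Lipschitz constant is at most $\omega(\eta)/\eta$, and it obeys the same constant bounds as $\phi$. Concavity of $\omega$ gives $\phi-\omega(\eta)\le\phi_\eta\le\phi$. We add $m\omega(\eta)I$ to the new matrix $R$, so that it dominates the old one.

For $\eta$ below some $\eta_0>0$, the new data satisfy Assumption \ref{a2} with constants $2K_0$ and $\delta_0/2$. Let $Z^\eta$ be the corresponding integrand. Lemmas \ref{stab} and \ref{lip} give
\[
|Z^\eta|\le K\omega(\eta)/\eta,\qquad\|Z-Z^\eta\|_*\le K\omega(\eta).
\]
For \eqref{expZ}, choose $\eta$ with $2rK^2\omega(\eta)^2\le1/2$ and apply \eqref{JN}.

In the H\"older case, $|Z^\eta|\le K'\eta^{\alpha-1}$. For large $x$, choose $\eta$ with $K'\eta^{\alpha-1}=x/3$. Then $1+|Z|>x$ implies $|Z-Z^\eta|>x/3$. So the left side of \eqref{weakZ} is at most
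\[
Kx^{-2}\eta^{2\alpha}\le Kx^{-2-2\alpha/(1-\alpha)}=Kx^{-2/(1-\alpha)}.
\]
For bounded $x$ it is at most $T$, which completes the proof.
\end{proof}

\section{The tail of the optimal state}

Let $X$ be the state under the feedback of Theorem \ref{dong}. By homogeneity we take $|X_0|=1$.

\begin{thm}\label{upper}
The following hold for every closed cone, in the standard and in the singular case.
\begin{itemize}
\item[(i)] If the data are $\alpha$-H\"older, $0<\alpha<1$, then $\PP(\sup_t|X_t|>x)\le Kx^{-2/(1-\alpha)}$ for all $x>0$.
\item[(ii)] If the data are Lipschitz, or if they have some modulus and $\lambda F^0=0$, then $\sup_t|X_t|$ has moments of all orders.
\end{itemize}
\end{thm}

\begin{proof}
The state is a product of three factors: an exponential before the default, the jump, and an exponential after the default. We first show that the two exponentials have all moments.

Let $\varepsilon=X_0$. Before $\tau$ the state equals the $\mathbb F$-adapted process $X^0$ given by
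\[
dX^0=X^0\big[(A^0-\lambda E^0+\varepsilon(B^0-\lambda F^0)\xi^\varepsilon)dt+\langle C^0+\varepsilon D^0\xi^\varepsilon,dW\rangle\big],
\]
where $\xi^\varepsilon$ is the before default minimizer. At the default, $X_\tau=X^0_\tau(1+E^0_\tau+\varepsilon F^0_\tau\xi^\varepsilon_\tau)$. Afterwards $X_t=X_\tau\Psi^\pm_t(\tau)$, according to the sign of $X_\tau$. Here $\Psi^\pm(\theta)$ solves the analogous equation with the after default coefficients and $\Psi_\theta^\pm(\theta)=1$.

Each of $|X^0|$ and $\Psi^\pm(\theta)$ solves an equation $d\Psi=\Psi(a\,dt+\langle\beta,dW\rangle)$ started from $1$. By \eqref{gain}, $|a|+|\beta|\le K(1+|Z|)$. Writing $\mathcal E$ for the stochastic exponential, we have
\[
\Psi^r=\mathcal E\Big(2r\int\langle\beta,dW\rangle\Big)^{1/2}\exp\int\big(ra+(r^2-r/2)|\beta|^2\big)dt .
\]
The Cauchy--Schwarz inequality and \eqref{expZ} give $\E_\theta\Psi_\sigma^r\le K_r$ for all $r>0$ and all stopping times $\sigma\in[\theta,T]$. Put $\Psi^*(\theta)=\max_\pm\sup_t\Psi^\pm_t(\theta)$. Applying the bound at hitting times, with exponent $r+1$, we obtain
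\begin{equation}\label{mom}
\E\sup_t|X^0_t|^r\le K_r,\qquad\E_\theta\Psi^*(\theta)^r\le K_r\qquad(r>0).
\end{equation}
Under either hypothesis of (ii) the jump factor is a.s.\ bounded; in the Lipschitz case this follows from Lemma \ref{lip}. So (ii) follows from \eqref{dens} and \eqref{mom}.

For (i), put $p=2/(1-\alpha)$ and $\Theta_t=|X^0_t|(1+|Z^\varepsilon_t|)$. For $n\ge0$ let $\sigma_n$ be the first time at which $|X^0|\ge2^n$. On $[\sigma_n,\sigma_{n+1})$ we have $|X^0|\le2^{n+1}$. Using \eqref{weakZ} at each $\sigma_n$, and then \eqref{mom}, we get
\begin{equation}\label{Theta}
\int_0^T\PP(\Theta_t>x)dt\le K\sum_{n\ge0}\PP(\sigma_n\le T)\Big(\frac{2^{n+1}}x\Big)^p\le Kx^{-p}.
\end{equation}
On $\{\tau\le T\}$ we have $\sup_{t\ge\tau}|X_t|\le K\Theta_\tau\Psi^*(\tau)$. By \eqref{dens}, the conditional bound in \eqref{mom}, and \eqref{Theta},
\begin{align*}
\PP\Big(\tau\le T,\ \sup_{t\ge\tau}|X_t|>x\Big)
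&\le K\int_0^T\E\min\{1,(\Theta_\theta/x)^{p+1}\}\,d\theta\\
&=K(p+1)\int_0^1y^p\int_0^T\PP(\Theta_\theta>xy)\,d\theta\,dy\le Kx^{-p}.
\end{align*}
The part of the path before the default is covered by \eqref{mom}.
\end{proof}

\section{Application to portfolio selection}

\subsection{The market}

Let $d=m=1$ and $T=2$, and let the interest rate be zero. Fix $b>0$, $\gamma\in(0,1)$, an interval $I=[\lambda_-,\lambda_+]$ and a number $\lambda_0$ such that
\begin{equation}\label{par}
0<\lambda_-<\lambda_0<\lambda_+,\qquad\gamma\lambda_+\le be^{-2b^2}.
\end{equation}
The stock has unit volatility. It earns the rate $b$ until the counterparty defaults, loses the fraction $\gamma$ of its value at that time, and earns nothing afterwards. If $\pi$ is the amount held in the stock, the wealth satisfies
\[
dX_t=\pi_t\big(b1_{\{t\le\tau\}}dt+dW_t-\gamma\,dL_t\big),\qquad X_0=x_0 .
\]
The intensity is reviewed once. For a Borel function $g:\R\to I$,
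\[
\lambda_t=\lambda_0\quad(t\le1),\qquad\lambda_t=g(W_1)\quad(t>1).
\]
We take $\Gamma=\R_+$, which forbids short selling as in \cite{Dong}, or $\Gamma=\R$. This is the singular case with $B^0=b-\gamma\lambda$, $B^1=0$, $D=G=1$, $F=-\gamma$, and all other coefficients zero.

Let $-S$ be the optimal LQ state started from $-1$. We call $S$ the \emph{shortfall}, and write $(N,\Lambda)=(Y^-,Z^-)$ for the before default solution. Scaling the optimal control shows that $\E S_T=\E S_T^2=N_0$. Also $N_0<1$, because $b-\gamma\lambda>0$ and so a small constant position lowers the cost. For a target mean $z>x_0$, the terminal wealth
\begin{equation}\label{eff}
X_T^*=x_0+\frac{z-x_0}{1-N_0}\,(1-S_T)
\end{equation}
has mean $z$ and minimizes the mean square distance to $x_0+(z-x_0)/(1-N_0)$. It is therefore the efficient terminal wealth, which is unique by strict convexity. Large values of $S_T$ are large losses of the efficient portfolio, and we state our results for $S_T$.

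After the default, $Y^\pm(\theta)=1$ and the optimal position is zero. Before the default, the generator of $N$ and the minimizer are
\begin{equation}\label{hm}
\begin{gathered}
h(\lambda;N,\Lambda)=\inf_{u\in\Gamma}\big\{N(u^2-2bu)-2\Lambda u+\lambda\big((1+\gamma u)^2-N\big)\big\},\\
\xi=\frac{\Pi_\Gamma(bN+\Lambda-\lambda\gamma)}{N+\lambda\gamma^2},
\end{gathered}
\end{equation}
where $\Pi_\Gamma$ is the projection onto $\Gamma$. Hence
\begin{equation}\label{S}
S_T=S^0_\tau(1+\gamma\xi_\tau)1_{\{\tau\le2\}}+S_2^01_{\{\tau>2\}},\qquad dS^0_t=-\xi_tS^0_t(b\,dt+dW_t),\quad S^0_0=1.
\end{equation}

On $[1,2]$ the Riccati equation is an ordinary differential equation. For $\lambda\in I$, consider
\begin{equation}\label{ode}
-y'=\lambda(1-y)-\frac{(by-\lambda\gamma)^2}{y+\lambda\gamma^2}.
\end{equation}
For $y\in[e^{-2b^2},1]$, condition \eqref{par} gives $0\le by-\lambda\gamma\le by$. The right side of \eqref{ode} then lies between $-b^2y$ and $\lambda(1-y)$. So the bounds
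\begin{equation}\label{bar}
e^{-b^2(2-t)}\le y(t)\le1
\end{equation}
propagate backward in time on $[0,2]$.

Let $\nu(\lambda)=y(1)$ for the solution with $y(2)=1$. On $[1,2]$ the unconstrained minimizer $\xi$ is positive and bounded, so this solution serves for both cones. The derivative of the right side of \eqref{ode} in $\lambda$ is $(1+\gamma\xi)^2-y>0$. Thus $\nu$ is smooth, and
\begin{equation}\label{nu}
N_1=\nu(g(W_1)),\qquad c\le\nu'\le K\ \text{ on }I .
\end{equation}

\subsection{The sharpness of the exponents}

Let $\mathcal C$ be the complete metric space of uniformly continuous functions $g:\R\to I$, with the uniform distance.

\begin{thm}\label{lower}
Let $\Gamma=\R_+$ or $\Gamma=\R$, and assume \eqref{par}.
\begin{itemize}
\item[(i)] For each $\alpha\in(0,1)$ there is an $\alpha$-H\"older function $g:\R\to I$ such that, for all large $x$,
\[
cx^{-2/(1-\alpha)}\le\PP(S_T>x)\le Kx^{-2/(1-\alpha)} .
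\]
\item[(ii)] Let $\varrho$ be any positive function with $\varrho(x)\to0$ as $x\to\infty$. For all $g$ in a dense $G_\delta$ subset of $\mathcal C$,
\[
\limsup_{x\to\infty}\frac{x^2\,\PP(S_T>x)}{\varrho(x)}=\infty .
\]
In particular, for generic $g\in\mathcal C$ we have $\E(S_T^+)^p=\infty$ for every $p>2$.
\end{itemize}
\end{thm}

Both parts rest on the effect of a single oscillation of $g$, with amplitude $a$ and frequency $n$. To hedge it, the investor takes a position of order $an$ during a time of order $n^{-2}$ just before the review. The default may fall within this time.

\begin{lem}\label{scale}
There are constants $c_0\in(0,1)$ and $K_1\ge1$, depending only on $b,\gamma,\lambda_0,I$, with the following property. Let $0<a\le1$ and $an\ge K_1$. Suppose that $\tilde g(w)=g_0(w)+a\cos(nw)$ takes values in $I$, where $g_0$ has Lipschitz constant at most $an/4$. Then every Borel $g:\R\to I$ with $\sup|g-\tilde g|\le c_0a$ satisfies
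\[
\PP(S_T>c_0an)\ge c_0n^{-2}.
\]
\end{lem}

\begin{proof}
All constants below depend only on $b,\gamma,\lambda_0,I$. Let $(\tilde N,\tilde\Lambda)$ be the solution for $\tilde g$. By Lemma \ref{lip}, $|\tilde\Lambda|\le Kan$. By \eqref{gain}, its generator is bounded by $Ka^2n^2$.

Let $\eta\in(0,1/2]$, $t=1-\eta n^{-2}$ and $\mathcal A=\{\sin(nW_t)\le-3/4\}$. The variable $nW_t$ is centered Gaussian with variance at least $1/2$, so $\PP(\mathcal A)\ge c$.

Put $\phi=\nu\circ\tilde g$. By \eqref{nu}, $|\phi'|\le Kan$ a.e., and $\phi'(w)\ge c\,an$ for a.e.\ $w$ with $\sin(nw)\le-1/2$. Since $\PP(n|W_1-W_t|>1/4)\le16\eta$, we have
\[
\E[1_{\mathcal A}\phi'(W_1)]\ge(c-K\eta)an .
\]
Gaussian integration by parts gives $\E_t[\tilde N_1(W_1-W_t)]=(1-t)\E_t\phi'(W_1)$. The last term of \eqref{cov} on $[t,1]$ is at most $Ka^2n^2(1-t)^{3/2}$ in absolute value. As $a\le1$, it follows that
\[
\E\Big[1_{\mathcal A}\int_t^1\tilde\Lambda_sds\Big]\ge(1-t)\,an\,(c-K\eta-K\sqrt\eta).
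\]
Fix $\eta$ so that the last factor is at least $c/2$.

Let $\bar\PP$ be the probability $(1-t)^{-1}ds\otimes d\PP$ on $[t,1]\times\Omega$. Under $\bar\PP$, the variable $\tilde\Lambda^+/(an)$ is bounded by $K$ and has mean at least $c/2$. So there is $c_1>0$ with
\[
\bar\PP(\tilde\Lambda\ge2c_1an)\ge3c_1 .
\]
By Lemma \ref{stab} and Chebyshev's inequality,
\[
\bar\PP(|\Lambda-\tilde\Lambda|>c_1an)\le\frac{Kc_0^2a^2}{\eta n^{-2}(c_1an)^2}=\frac{Kc_0^2}{\eta c_1^2}\le c_1
\]
if $c_0$ is small. Next, \eqref{gain}, \eqref{bmo} and \eqref{S} give $\E|\log S_s^0|\le K$ for all $s$ and all $g$. Hence $\bar\PP(S^0<c_2)\le c_1$ for some $c_2>0$.

Thus $\Lambda\ge c_1an$ and $S^0\ge c_2$ on a set of $\bar\PP$-measure at least $c_1$. If $K_1$ is large, \eqref{hm} shows that $S^0(1+\gamma\xi)>c_3an$ on this set, for some $c_3>0$. By \eqref{dens} and \eqref{S},
\[
\PP(S_T>c_3an)\ge\lambda_0e^{-\lambda_0}c_1\eta\,n^{-2}.
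\]
Decreasing $c_0$ if necessary proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
(i) Choose $q$ with $q^{1-\alpha}\ge5$ and $q^\alpha\ge1+1/c_0$. Let
\[
g(w)=\lambda_0+a_0\sum_{i\ge1}q^{-\alpha i}\cos(q^iw),
\]
where $a_0\in(0,1]$ is so small that all partial sums take values in $I$. This Weierstrass function is $\alpha$-H\"older, so the upper bound follows from Theorem \ref{upper}.

Let $\tilde g$ be the $j$-th partial sum, $a=a_0q^{-\alpha j}$ and $n=q^j$. The terms with $i<j$ have total Lipschitz constant at most $an/(q^{1-\alpha}-1)\le an/4$. The terms with $i>j$ have total size at most $a/(q^\alpha-1)\le c_0a$. For large $j$, Lemma \ref{scale} gives
\[
\PP\big(S_T>c_0a_0q^{(1-\alpha)j}\big)\ge c_0q^{-2j}.
\]
Given a large $x$, take the least $j$ with $c_0a_0q^{(1-\alpha)j}\ge x$. Then $q^j\le Kx^{1/(1-\alpha)}$, and the lower bound follows.

(ii) Let $O_j$ be the interior of the set of $g\in\mathcal C$ for which $x^2\PP(S_T>x)\ge j\varrho(x)$ for some $x\ge j$. By Baire's theorem it suffices to show that each $O_j$ is dense.

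The Lipschitz functions $g_0$ with values in a compact subset of the interior of $I$ are dense in $\mathcal C$. Fix such a $g_0$ and a small $a>0$. For large $n$, Lemma \ref{scale} applies to every $g\in\mathcal C$ within distance $c_0a$ of $g_0+a\cos(n\,\cdot)$. At $x=c_0an$ it gives $x^2\PP(S_T>x)\ge c_0^3a^2$. This exceeds $j\varrho(x)$ when $n$ is large. So $g_0+a\cos(n\,\cdot)\in O_j$, and $O_j$ is dense.

The last assertion follows by taking $\varrho(x)=1/\log(2+x)$.
\end{proof}

\subsection{An exact moment criterion and the cubic law}

In this subsection we assume \eqref{par} and that
\begin{equation}\label{star}
\text{either }\Gamma=\R,\quad\text{or }\Gamma=\R_+\text{ and $g$ is nondecreasing.}
\end{equation}
No continuity of $g$ is needed. We shall isolate the heavy-tailed part of $S_T$. Put
\[
\rho=\lambda_0\gamma^2,\qquad\psi=\frac1{\rho+\nu\circ g},\qquad\Xi_t=(N_t+\rho)S^0_t\quad(0\le t\le1).
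\]
Let $\varphi_s$ be the centered Gaussian density with variance $s$, and let $\cD(s,w)=-\partial_w(\varphi_s*\psi)(w)$.

\begin{lem}\label{rep}
The random variable
\[
S_T-\gamma\,\Xi_\tau\,\cD(1-\tau,W_\tau)1_{\{1/2\le\tau<1\}}
\]
has moments of all orders. Moreover, $d\log\Xi_t=-\mu_tdW_t+e_tdt$, where $|\mu_t|\le K$ and $|e_t|\le K(1-t)^{-1/2}$.
\end{lem}

\begin{proof}
First let $\Gamma=\R$. Put $\kappa=b\rho+\lambda_0\gamma$ and
\[
\mu(v)=b-\kappa v,\qquad f(v)=v\mu(v)^2-\lambda_0v\big((1+\rho)v-1\big).
\]
Let $V=1/(N+\rho)$ and $\zeta=-V^2\Lambda$. By It\^o's formula, the Riccati equation on $[0,1]$ and its minimizer become
\begin{equation}\label{V}
dV=\big(2\mu(V)\zeta-f(V)\big)dt+\zeta\,dW,\quad V_1=\psi(W_1),\qquad\xi=\mu(V)-\zeta/V .
\end{equation}
The terms quadratic in $\Lambda$ have cancelled. We solve \eqref{V} through the equation
\begin{equation}\label{pde}
v_s=\tfrac12v_{ww}-2\mu(v)v_w+f(v),\qquad v(0,\cdot)=\psi .
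\end{equation}

Consider the norm $\sup_{0<s\le s_0,\,w}(|v|+\sqrt s\,|v_w|)$. On a ball for this norm, the integral term in Duhamel's formula has size and Lipschitz constant $O(\sqrt{s_0})$. So \eqref{pde} has a solution up to a time that depends only on $\sup|\psi|$. It is smooth for $s>0$, by interior parabolic regularity. Also $v(s,\cdot)-\varphi_s*\psi\to0$ uniformly as $s\to0$.

The difference of two such solutions satisfies a linear equation with bounded drift and a potential of size $O(s^{-1/2})$. By the Feynman--Kac formula, ordered initial values give ordered solutions. The solutions that do not depend on $w$ correspond to \eqref{ode} with $\lambda=\lambda_0$. Comparing with them and using \eqref{bar}, we get
\[
e^{-2b^2}\le1/v-\rho\le1 .
\]
Hence $v$ extends to $s\le1$, with $|v_w|\le Ks^{-1/2}$. By \eqref{par} we also have $\mu(v)\ge0$.

Now $V_t=v(1-t,W_t)$ and $\zeta_t=v_w(1-t,W_t)$ solve \eqref{V}. The terminal value is attained by martingale convergence. The martingale $\int\zeta\,dW$ is bounded, because $V$ and the integrated drift are bounded. By uniqueness, this is the solution of the Riccati equation.

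If $g$ is nondecreasing, then $\psi$ is nonincreasing, and comparison with translates gives $v_w\le0$. Then $\xi\ge0$ by \eqref{V}. So the same $N,\Lambda,\xi$ serve for $\Gamma=\R_+$.

We have $\Xi=S^0/V$. From \eqref{S} and \eqref{V},
\[
d\log\Xi=-\mu(V)dW+\big(\kappa\zeta-b\mu(V)-\tfrac12\mu(V)^2+f(V)/V\big)dt .
\]
This proves the second assertion, and shows that $\sup_{t\le1}\Xi_t$ has all moments. Differentiating Duhamel's formula, we find
\[
|v_w(s,w)+\cD(s,w)|\le K\int_0^s(s-r)^{-1/2}r^{-1/2}dr\le K .
\]
On $\{\tau<1\}$ it follows that
\[
S_T=\Xi_\tau\big(V_\tau+\gamma V_\tau\mu(V_\tau)-\gamma\zeta_\tau\big)=\gamma\,\Xi_\tau\cD(1-\tau,W_\tau)+O(\Xi_\tau).
\]
Finally, $\cD(s,\cdot)$ is uniformly bounded for $s\ge1/2$, and $\xi$ is bounded on $[1,2]$. So $S_T$ has all moments on $\{\tau<1/2\}$ and on $\{\tau\ge1\}$.
\end{proof}

For $1/2\le t\le1$, let $\PP^{t,w}$ be the Brownian bridge law, that is, the law of $W$ on $[0,t]$ given $W_t=w$. It is equivalent to $\PP$ on $\cF_r$ for $r<t$. Under $\PP^{t,w}$ we define $\Xi_t$ as the limit of $\Xi_r$ as $r\uparrow t$.

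\begin{lem}\label{bridge}
For every real $p$, $\E^{t,w}\Xi_t^p\le K_pe^{K_p|w|}$. As $(t,w)\to(1,w_0)$, the law of $\Xi_t$ under $\PP^{t,w}$ converges weakly to the law of $\Xi_1$ under $\PP^{1,w_0}$.
\end{lem}

\begin{proof}
Under $\PP^{t,w}$, the process $W$ is a Brownian motion with drift $(w-W_r)/(t-r)$. This drift is Gaussian, with mean $w/t$ and variance at most $1/(t-r)$. Apply Lemma \ref{rep}, Minkowski's inequality, and the sub-Gaussian bound for martingales with bounded integrand. They show that the limit defining $\Xi_t$ exists, and that for $0\le t_0<t$,
\begin{equation}\label{subg}
|\log(\Xi_t/\Xi_{t_0})|\le K|w|(t-t_0)+\mathcal R,\qquad\|\mathcal R\|_{L^q(\PP^{t,w})}\le K\sqrt{q(t-t_0)}\quad(q\ge2).
\end{equation}
With $t_0=0$, the variable $\mathcal R$ is sub-Gaussian uniformly in $(t,w)$. This gives the first assertion.

For fixed $t_0<1$, the density of $\PP^{t,w}$ on $\cF_{t_0}$ is $\varphi_{t-t_0}(w-W_{t_0})/\varphi_t(w)$. By Scheff\'e's lemma, the law of $\Xi_{t_0}$ converges in total variation as $(t,w)\to(1,w_0)$. Letting $t_0\uparrow1$ and using \eqref{subg} gives the second assertion.
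\end{proof}

\begin{thm}\label{besov}
Assume \eqref{par} and \eqref{star}. Suppose that $g$ is constant on each of $(-\infty,-\bar w]$ and $[\bar w,\infty)$ for some $\bar w>0$. For $p>2$, we have $\E|S_T|^p<\infty$ if and only if
\begin{equation}\label{gag}
\iint_{|w-w'|\le1}\frac{|g(w)-g(w')|^p}{|w-w'|^{p-1}}\,dw\,dw'<\infty ,
\end{equation}
that is, if and only if $g$ lies locally in $B^{1-2/p}_{p,p}$.
\end{thm}

\begin{proof}
By Lemma \ref{rep} and \eqref{dens}, $\E|S_T|^p$ is finite exactly when
\[
\int_0^{1/2}\int_\R|\cD(s,w)|^p\,\varphi_{1-s}(w)\,\E^{1-s,w}[\Xi_{1-s}^p]\,dw\,ds<\infty .
\]
By Lemma \ref{bridge}, the weight multiplying $|\cD|^p$ is bounded above. It is bounded below for $|w|\le\bar w+1$, since $\E^{t,w}\Xi_t^p\cdot\E^{t,w}\Xi_t^{-p}\ge1$. For $|w|>\bar w+1$, the function $\cD$ has Gaussian decay in $w$, uniformly in $s\le1/2$. So the condition is equivalent to $\cD\in L^p((0,1/2)\times\R)$.

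Write $\psi=\psi_0+\psi_1$, where $\psi_0$ is smooth with compactly supported derivative and $\psi_1$ is bounded with compact support. The contribution of $\psi_0$ to $\cD$ lies in $L^p((0,1/2)\times\R)$. For $\psi_1$ we use the descriptions of Besov norms by the heat kernel and by differences \cite[Theorems 2.34 and 2.36]{BCD}. They give the two-sided estimate
\[
\int_0^\infty\|\partial_w(\varphi_s*\psi_1)\|_{L^p}^p\,ds\asymp\iint_{\R^2}\frac{|\psi_1(w)-\psi_1(w')|^p}{|w-w'|^{p-1}}\,dw\,dw' .
\]
Since $\psi_1\in L^p$ and $p>2$, the regions $s>1/2$ and $|w-w'|>1$ make finite contributions. Thus the condition is equivalent to \eqref{gag} for $\psi_1$, and hence for $\psi$. By \eqref{nu}, $|\psi(w)-\psi(w')|\asymp|g(w)-g(w')|$.
\end{proof}

\begin{thm}\label{cubic}
Assume \eqref{par}. Let $g$ be nondecreasing, and let $\Gamma=\R_+$ or $\Gamma=\R$. Put $\Delta_w=\psi(w-)-\psi(w+)$. Then
\[
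\lim_{x\to\infty}x^3\,\PP(S_T>x)=\frac{\lambda_0e^{-\lambda_0}\gamma^3}{3\sqrt3\,\pi}\sum_{w}\Delta_w^3\,\varphi_1(w)\,\E^{1,w}[\Xi_1^3].
\]
The limit is finite. It is positive if and only if $g$ is discontinuous.
\end{thm}

\begin{proof}
We have $\cD(s,\cdot)=\varphi_s*(-d\psi)$, and $-d\psi$ is a finite positive measure with atoms $\Delta_w$. For a finite positive measure $\mathfrak m$, put
\[
\Phi(s,w)=(\varphi_s*\mathfrak m)(w),\qquad U_{\mathfrak m}=\gamma\,\Xi_\tau\Phi(1-\tau,W_\tau)1_{\{1/2\le\tau<1\}} .
\]
By Lemma \ref{rep}, it suffices to find the limit for $U_{-d\psi}$. With $t=1-s$,
\begin{equation}\label{U}
\PP(U_{\mathfrak m}>x)=\int_0^{1/2}\int_\R\lambda_0e^{-\lambda_0t}\varphi_t(w)\,\PP^{t,w}\big(\gamma\,\Xi_t\Phi(s,w)>x\big)\,dw\,ds .
\end{equation}
By Lemma \ref{bridge}, the integrand is at most $K\min\{1,(\Phi/x)^4\}$. Below, $|\cdot|$ applied to a set denotes its area in $(0,\infty)\times\R$.

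\emph{One atom.} The inequality $\varphi_s(w)>1$ means $w^2<s\log\frac1{2\pi s}$. By scaling,
\begin{equation}\label{ball}
|\{\varphi>y\}|=y^{-3}\int_0^{1/(2\pi)}2\sqrt{s\log\tfrac1{2\pi s}}\,ds=\frac{y^{-3}}{3\sqrt3\,\pi}.
\end{equation}
Let $\mathfrak m$ be a mass $\Delta$ at $w_0$. In \eqref{U}, substitute $s=r/x^2$ and $w=w_0+u/x$, so that $\Phi=x\Delta\varphi_r(u)$. The integrand is dominated by a multiple of $\min\{1,\varphi_r(u)^4\}$, which is integrable by \eqref{ball}. By Lemma \ref{bridge}, it converges for a.e.\ $(r,u)$. Hence
\begin{align*}
\lim_{x\to\infty}x^3\PP(U_{\mathfrak m}>x)&=\lambda_0e^{-\lambda_0}\varphi_1(w_0)\,\E^{1,w_0}\big|\{\varphi>1/(\gamma\Delta\,\Xi_1)\}\big|\\
&=\frac{\lambda_0e^{-\lambda_0}\gamma^3}{3\sqrt3\,\pi}\,\Delta^3\varphi_1(w_0)\,\E^{1,w_0}[\Xi_1^3].
\end{align*}

\emph{Finitely many atoms.} At each $(s,w)$, the contributions to $\Phi$ of all atoms but the nearest are bounded by a constant. Let $U_i$ be the variables attached to the separate atoms. Then $\sum_iU_i-\max_iU_i$ and $\min(U_i,U_j)$, for $i\ne j$, are $O(\sup_t\Xi_t)$. They therefore have all moments, and the limits for the separate atoms add up.

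\emph{Small atoms.} Let $\mathfrak m$ have total mass at most $m_0$, and let all its atoms be at most $\delta$. Each time slice of $\{\Phi>y\}$ has length at most $m_0/y$. Since $\Phi\le m_0s^{-1/2}$, this set lies in $\{s<m_0^2/y^2\}$. Thus $y^3|\{\Phi>y\}|\le m_0^3$.

For every $r>0$,
\[
\sqrt{2\pi s}\,\Phi(s,w)\le\sup_{w'}\mathfrak m([w'-r,w'+r])+m_0e^{-r^2/(2s)} .
\]
As $r\to0$, the supremum tends to the mass of the largest atom. So $\Phi\le\delta s^{-1/2}$ for small $s$, and $y^3|\{\Phi>y\}|\le\delta^2m_0$ for large $y$. By \eqref{U},
\[
\limsup_{x\to\infty}x^3\PP(U_{\mathfrak m}>x)\le K\limsup_{x\to\infty}\int_0^1(xy)^3|\{\Phi>xy\}|\,dy\le K\delta^2m_0 .
\]

\emph{Conclusion.} Write $-d\psi=\mathfrak m_1+\mathfrak m_2$, where $\mathfrak m_1$ consists of the finitely many atoms larger than $\delta$. For $0<\eta<1$,
\[
\PP(U_{\mathfrak m_1}>x)\le\PP(U_{-d\psi}>x)\le\PP\big(U_{\mathfrak m_1}>(1-\eta)x\big)+\PP(U_{\mathfrak m_2}>\eta x).
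\]
Multiply by $x^3$, and let $x\to\infty$, $\delta\to0$ and $\eta\to0$, in this order. This proves the formula. The sum converges, because $\sum\Delta_w<\infty$ and $\varphi_1(w)\E^{1,w}[\Xi_1^3]$ is bounded. By \eqref{nu}, $\Delta_w>0$ exactly when $g$ jumps at $w$.
\end{proof}

\noindent\textbf{Example.} Let $g=\lambda_01_{(-\infty,w_0]}+\lambda_+1_{(w_0,\infty)}$. The intensity is raised at time $1$ if the stock is then above a fixed level. Here $S_T>0$, and Theorem \ref{cubic} gives $\E S_T^3=\infty$. By \eqref{eff}, the efficient wealth is bounded above and has skewness $-\infty$. This holds however small $\gamma>0$ and $\lambda_+-\lambda_0>0$ are. For $\gamma=0$, the proof of Lemma \ref{rep} shows that all its moments are finite.

\begin{rem}
The lower bounds also hold in the standard case. Add a running cost $R\pi_t^2$ with a constant $R>0$. In the denominators of \eqref{hm} and \eqref{ode}, $\lambda\gamma^2$ becomes $\lambda\gamma^2+R$, and we take $\rho=\lambda_0\gamma^2+R$. With these changes, the proofs of Theorems \ref{lower}, \ref{besov} and \ref{cubic} apply to the optimal state of the new problem.
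\end{rem}

\end{document}
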